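\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\renewcommand{\qedsymbol}{$\blacksquare$}
\newcommand{\X}{\mathcal{X}}
\DeclareMathOperator{\dist}{dist}

\title{A Short Convergence Proof for Client-Server Optimization\\
with Negative Gradient Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clients in a distributed learning system can mask their gradients by multiplying them with weights of either sign. Gade and Vaidya proposed an algorithm of this kind for a network of parameter servers, and showed that the average of the server states converges to an optimum. We give a self-contained proof of their theorem in about one page. The descent steps incur an error that is linear in the disagreement between servers, while the consensus step yields a gain that is quadratic in it. Completing the square gives one inequality, from which consensus and optimality follow together. No recursion for the disagreement and no supermartingale lemma is needed. The proof covers time-varying connected server graphs, and requires neither scrambling consensus matrices nor monotone step sizes.
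\end{abstract}

\section{Introduction}
Consider $C$ clients, where client $h$ holds a convex function $f_h$, and $S$ parameter servers whose task is to solve
\begin{equation}
\min_{x\in\X}\; f(x):=\sum_{h=1}^C f_h(x). \label{Eq:Problem}
\end{equation}
In the algorithm of Gade and Vaidya \cite{GV}, each server takes $\Delta$ projected gradient steps and then averages its state with those of its neighbors. The gradients arrive multiplied by weights that may be negative, so an individual server may be moving uphill. Only the total weight used by each client in a cycle is prescribed. The main theorem of that paper \cite[Theorem~5]{GV} states that the average of the server states nevertheless converges to a solution of Eq.~\ref{Eq:Problem}.

The proof in \cite{GV} adapts the standard analysis of distributed subgradient methods \cite{NOP,RNV} and has three stages. First, it derives a recursion for the distance to an optimum, with additive and multiplicative errors that depend on the disagreement between servers. Second, it derives and unrolls another recursion for the disagreement, and shows that the resulting convolution tends to zero and is summable against the step sizes. Third, it applies the Robbins--Siegmund lemma \cite{RS}. The closest later analyses that we know, for convex sums of non-convex functions \cite{GVsum} and for perturbed states \cite{GVII}, have the same three stages.

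In this report we remove the second stage and reduce the third to the convergence of a monotone sequence. In their first recursion, the proofs above record only that averaging does not increase the sum of squared distances to an optimum. In fact, averaging decreases this sum by at least a constant times $d_k^2$, where $d_k$ is the diameter of the server states. The error caused by disagreement is of order $\alpha_k d_k$, where $\alpha_k$ is the step size. The net error is therefore $O(\alpha_k^2)$ \emph{whatever the value of $d_k$}, and we never need to know how $d_k$ evolves. We also shorten the first stage. Signed weights, local steps and disagreement are all handled by one Lipschitz estimate for the scalar function $x\mapsto\langle\nabla f_h(x),x-y\rangle$.

The ingredients have precedents. Nedi\'c \textit{et al.}\ \cite{NOOT} compute the exact decrease of a quadratic function under averaging, and Nedi\'c and Liu \cite[Lemmas~2 and~3]{NL} bound it below by a multiple of the squared diameter. Both papers use it to obtain rates for consensus, and our Lemma~\ref{Lem:Consensus} is a version of their estimate. Offsetting an error against the progress of a feasibility step is a technique from random projection methods \cite{Nedic,WB}. Lee and Nedi\'c \cite{LN} use it for the constraints of a distributed problem, but still bound the disagreement separately. A related idea is to view averaging as a quadratic penalty on disagreement \cite{YLY}. Our last step is the usual quasi-Fej\'er argument \cite{Combettes}. The contribution here is to combine these ideas into a short proof of the theorem in \cite{GV}. None of the cited results is assumed.

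\subsection{Organization}
Section~\ref{Sec:Problem} lists the assumptions and notation, and Section~\ref{Sec:Algorithm} recalls the algorithm. Section~\ref{Sec:Convergence} proves the main theorem (Theorem~\ref{Th:Main}) and then treats the other variants considered in \cite{GV}. Section~\ref{Sec:Discussion} compares the two proofs.

\section{Problem Formulation and Assumptions}\label{Sec:Problem}
We work in the setting of \cite{GV}, and write $g_h=\nabla f_h$.

\begin{assumption}[Objective Functions]\label{A:Function}
Every $f_h:\mathbb{R}^D\to\mathbb{R}$ is continuously differentiable, and convex on $\X$.
\end{assumption}
\begin{assumption}[Decision Set]\label{A:Set}
The set $\X\subset\mathbb{R}^D$ is non-empty, convex and compact.
\end{assumption}
\begin{assumption}[Gradient Boundedness]\label{A:Bound}
For every $h$ we have $\|g_h(x)\|\le L_h$ on $\X$.
\end{assumption}
\begin{assumption}[Gradient Lipschitzness]\label{A:Lip}
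For every $h$ we have $\|g_h(x)-g_h(z)\|\le N_h\|x-z\|$ on $\X$.
\end{assumption}
\begin{assumption}[Server-Server Connectedness]\label{A:Conn}
The servers communicate over an undirected connected graph, which may change from one consensus step to the next. At each such step, either (a) every server counts as its own neighbor, or (b) any two servers have a common neighbor.
\end{assumption}

Alternative (a) is the usual convention, followed in the examples of \cite{GV}, and it allows every connected topology. Alternative (b) is the scrambling condition that \cite{GV} adds during its proof (Assumption~9 there). It excludes, for instance, a path on four servers. We cover both. Remark~\ref{Rem:Swap} shows that convergence can fail if neither holds.

\subsection{Notation}
Servers are indexed by $I,J$ and clients by $h$. We write $I\sim J$ when $I$ and $J$ are neighbors at the consensus step under discussion. Norms are Euclidean. The optimal value in Eq.~\ref{Eq:Problem} is $f^*$, and the optimal set $\X^*$ is non-empty and compact by Assumptions~\ref{A:Function} and~\ref{A:Set}.

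The state of server $J$ after $i$ descent steps of cycle $k$ is $x^J_{i,k}$, where $0\le i\le\Delta$ and $k\ge0$. We use the average at the start of a cycle, the diameter just before consensus, and the total squared distance to a point $y$:
\[
\bar x_k=\frac1S\sum_{J}x^J_{0,k},\qquad
d_k=\max_{I,J}\|x^I_{\Delta,k}-x^J_{\Delta,k}\|,\qquad
\eta^2_{i,k}(y)=\sum_J\|x^J_{i,k}-y\|^2 .
\]
Sums over $i$ always run from $0$ to $\Delta-1$.

\section{Interleaved Consensus and Descent Algorithm}\label{Sec:Algorithm}
A cycle of the algorithm consists of $\Delta\ge1$ descent steps and one consensus step.

\subsubsection*{Projected Gradient Descent}
Let $\mathcal{P}_\X$ be the Euclidean projection onto $\X$. For $i=0,\ldots,\Delta-1$, server $J$ computes
\begin{equation}
x^J_{i+1,k}=\mathcal{P}_\X\big[x^J_{i,k}-\alpha_k u^J_{i,k}\big],\qquad
u^J_{i,k}=\sum_h W_{i,k}[J,h]\,g_h(x^J_{i,k}). \label{Eq:Descent}
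\end{equation}
Here $\alpha_k>0$ is the step size, and $W_{i,k}[J,h]$ is a real weight chosen by client $h$, equal to zero if there is no link to server $J$. The weights obey two conditions.

\begin{assumption}[Symmetric Learning Condition, SLC]\label{A:SLC}
There is $M>0$ such that $\sum_{i,J}W_{i,k}[J,h]=M$ for all $h$ and $k$.
\end{assumption}
\begin{assumption}[Bounded Update Condition, BUC]\label{A:BUC}
There is $\bar M$ such that $\sum_{i,J}|W_{i,k}[J,h]|\le\bar M$ for all $h$ and $k$.
\end{assumption}

The requirement in \cite{GV} that each client reach some server in each cycle is implied by SLC. Our arguments apply to each execution separately, so the weights and graphs may be random or depend on the past.

\subsubsection*{Consensus}
The cycle ends with the update
\begin{equation}
x^I_{0,k+1}=\sum_J B_k[I,J]\,x^J_{\Delta,k}. \label{Eq:Consensus}
\end{equation}
The matrix $B_k$ is doubly stochastic, with $B_k[I,J]\ge\kappa$ if $I\sim J$ and $B_k[I,J]=0$ otherwise. The constant $\kappa>0$ does not depend on $k$.

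By convexity of $\X$, all states lie in $\X$ after the first projection. Discarding the first cycle if necessary, we take the initial states in $\X$ as well.

\section{Convergence Results}\label{Sec:Convergence}
We use two textbook facts, valid for $x,y\in\X$ and $v\in\mathbb{R}^D$:
\begin{align}
\|\mathcal{P}_\X[v]-y\|&\le\|v-y\|, \label{Eq:Proj}\\
\langle\nabla f(x),x-y\rangle&\ge f(x)-f(y). \label{Eq:Convex}
\end{align}
With $R$ denoting the diameter of $\X$, set
\[
G=\bar M\sum_h L_h,\qquad H=\bar M\sum_h(L_h+RN_h),\qquad c=\frac{\kappa}{8S^2}.
\]
Assumptions~\ref{A:Function}--\ref{A:BUC} are in force in the two lemmas. The first shows that the error of the descent steps is linear in $d_k$.

\begin{lemma}[Descent]\label{Lem:Descent}
For all $k$, $J$, $0\le i\le\Delta$ and $y\in\X$,
\begin{align}
\|x^J_{i,k}-\bar x_k\|&\le d_k+2G\alpha_k, \label{Eq:Spread}\\
\eta^2_{\Delta,k}(y)&\le\eta^2_{0,k}(y)-2M\alpha_k\big(f(\bar x_k)-f(y)\big)
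+2H\alpha_k(d_k+2G\alpha_k)+G^2\alpha_k^2. \label{Eq:DescentBound}
\end{align}
\end{lemma}

\begin{proof}
BUC gives $\sum_{i,J}\|u^J_{i,k}\|\le G$. By Eq.~\ref{Eq:Proj}, a descent step has length at most $\alpha_k\|u^J_{i,k}\|$, so $x^J_{i,k}$ is within $G\alpha_k$ of $x^J_{\Delta,k}$. Any two states of cycle $k$ are thus within $d_k+2G\alpha_k$ of each other. Since $\bar x_k$ is an average of such states, Eq.~\ref{Eq:Spread} follows.

Let $\phi_h(x)=\langle g_h(x),x-y\rangle$. Apply Eq.~\ref{Eq:Proj} to Eq.~\ref{Eq:Descent}, expand the square, and sum over $i$ and $J$. Since $\sum_{i,J}\|u^J_{i,k}\|^2\le G^2$, we get
\begin{equation}
\eta^2_{\Delta,k}(y)\le\eta^2_{0,k}(y)
-2\alpha_k\sum_{i,J,h}W_{i,k}[J,h]\,\phi_h(x^J_{i,k})+G^2\alpha_k^2. \label{Eq:Telescope}
\end{equation}
The function $\phi_h$ is $(L_h+RN_h)$-Lipschitz on $\X$, because
\[
\phi_h(x)-\phi_h(z)=\langle g_h(x),x-z\rangle+\langle g_h(x)-g_h(z),z-y\rangle .
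\]
We may therefore replace every state in the sum by $\bar x_k$, whatever the signs of the weights:
\begin{align*}
\sum_{i,J,h}W_{i,k}[J,h]\,\phi_h(x^J_{i,k})
&\ge\sum_{i,J,h}W_{i,k}[J,h]\,\phi_h(\bar x_k)-H(d_k+2G\alpha_k)
&&\ldots\text{BUC, Eq.~\ref{Eq:Spread}}\\
&=M\langle\nabla f(\bar x_k),\bar x_k-y\rangle-H(d_k+2G\alpha_k).
&&\ldots\text{SLC}
\end{align*}
Substituting this into Eq.~\ref{Eq:Telescope} and using Eq.~\ref{Eq:Convex} gives Eq.~\ref{Eq:DescentBound}.
\end{proof}

The second lemma shows that the gain of the consensus step is quadratic in $d_k$ (cf.\ \cite{NOOT,NL}).

\begin{lemma}[Consensus]\label{Lem:Consensus}
For all $k$ and $y\in\X$, we have $\eta^2_{0,k+1}(y)\le\eta^2_{\Delta,k}(y)-2c\,d_k^2$.
\end{lemma}

\begin{proof}
Write $z_J=x^J_{\Delta,k}$ and $m_I=x^I_{0,k+1}$. Since $m_I$ is the mean of the points $z_J$ under the weights in row $I$,
\[
\sum_J B_k[I,J]\,\|z_J-y\|^2=\|m_I-y\|^2+\sum_J B_k[I,J]\,\|z_J-m_I\|^2 .
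\]
The columns of $B_k$ sum to one, so summing over $I$ gives
\[
\eta^2_{\Delta,k}(y)=\eta^2_{0,k+1}(y)+E,\qquad E=\sum_{I,J}B_k[I,J]\,\|z_J-m_I\|^2 .
\]
If $I\sim J$, then $\|z_J-m_I\|\le\sqrt{E/\kappa}$. Hence $\|z_J-z_{J'}\|\le2\sqrt{E/\kappa}$ whenever $J$ and $J'$ have a common neighbor. Under Assumption~\ref{A:Conn}(b) this covers all pairs. Under (a) it covers all adjacent pairs, and any two servers are joined by a path with fewer than $S$ edges. In both cases $d_k\le2S\sqrt{E/\kappa}$, that is, $E\ge2c\,d_k^2$.
\end{proof}

Adding the two lemmas proves \cite[Theorem~5]{GV}, without its hypothesis that $\alpha_k$ is non-increasing.

\begin{theorem}\label{Th:Main}
Suppose that Assumptions~\ref{A:Function}--\ref{A:BUC} hold, $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$. Then there is $x^*\in\X^*$ such that $\bar x_k\to x^*$, and $x^J_{i,k}\to x^*$ for every $J$ and $i$, as $k\to\infty$.
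\end{theorem}

\begin{proof}
Let $y\in\X^*$ and $K=G^2+4GH+H^2/c$. Lemmas~\ref{Lem:Descent} and~\ref{Lem:Consensus}, together with $2H\alpha_kd_k\le c\,d_k^2+H^2\alpha_k^2/c$, give
\begin{equation}
\eta^2_{0,k+1}(y)\le\eta^2_{0,k}(y)-2M\alpha_k\big(f(\bar x_k)-f^*\big)-c\,d_k^2+K\alpha_k^2. \label{Eq:Key}
\end{equation}
Thus the non-negative sequence $\eta^2_{0,k}(y)+K\sum_{t\ge k}\alpha_t^2$ is non-increasing. It converges and its decrements are summable. Consequently $\eta^2_{0,k}(y)$ converges for every $y\in\X^*$, and
\[
\sum_k d_k^2<\infty,\qquad \sum_k\alpha_k\big(f(\bar x_k)-f^*\big)<\infty .
\]
The first sum and Eq.~\ref{Eq:Spread} show that $x^J_{i,k}-\bar x_k\to0$ for all $J$ and $i$. The second sum and $\sum_k\alpha_k=\infty$ show that $\liminf_k f(\bar x_k)=f^*$. By compactness, a subsequence of $\bar x_k$ converges to some $x^*\in\X^*$, and along it $\eta^2_{0,k}(x^*)\to0$. The whole sequence $\eta^2_{0,k}(x^*)$ converges, so its limit is zero. Hence $\bar x_k\to x^*$, and with it every $x^J_{i,k}$.
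\end{proof}

\begin{remark}
Convexity of the objectives enters only through Eq.~\ref{Eq:Convex}, so it suffices that the sum $f$ be convex. Taking $\Delta=1$, $S=C$ and $W_{0,k}$ equal to the identity recovers the convergence theorem of \cite{GVsum}.
\end{remark}

\begin{remark}\label{Rem:Swap}
The last sentence of Assumption~\ref{A:Conn} cannot simply be deleted. Take $S=C=2$, $\Delta=1$, $\X=[0,3]$, $f_1(x)=x^2$ and $f_2(x)=2(x-3)^2$. Let $B_k$ be the matrix that swaps the two states, and let $W_{0,k}$ be the identity for even $k$ and the swap for odd $k$. From the initial states $(0,3)$, every uploaded gradient is zero. The average stays at $3/2$, whereas the optimum is $2$.
\end{remark}

\subsection{Coordinate-wise Weights}
Section~3.1 of \cite{GV} allows separate weights $W^p_{i,k}$ for each coordinate $p$, each satisfying SLC and BUC with the same $M$ and $\bar M$. The direction in Eq.~\ref{Eq:Descent} then has coordinates
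\[
u^J_{i,k}[p]=\sum_h W^p_{i,k}[J,h]\,g_h(x^J_{i,k})[p].
\]
In the proof of Lemma~\ref{Lem:Descent}, replace $\phi_h$ by $\phi_{h,p}(x)=g_h(x)[p]\,(x-y)[p]$ and sum over $p$ as well. Each $\phi_{h,p}$ is $(L_h+RN_h)$-Lipschitz, and $\sum_p\phi_{h,p}=\phi_h$. The lemma therefore holds with $DG$ and $DH$ in place of $G$ and $H$, and Theorem~\ref{Th:Main} follows as before.

\subsection{General Diminishing Step Sizes}
Theorems~7 and~9 of \cite{GV} concern complete server graphs. They state convergence to the optimal set without assuming square summable steps or Lipschitz gradients. The same two lemmas give this conclusion for connected graphs and signed weights. (For non-negative weights, BUC follows from SLC.) We finish with the level set argument of \cite{NB}, which is also used in \cite{GV}. Wang and Ren \cite{WR} treat such step sizes for the ordinary distributed subgradient method.

\begin{theorem}\label{Th:General}
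Suppose that Assumptions~\ref{A:Function}--\ref{A:Bound} and \ref{A:Conn}--\ref{A:BUC} hold, $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$. Then $\dist(x^J_{0,k},\X^*)\to0$ and $f(x^J_{0,k})\to f^*$ for every $J$.
\end{theorem}

\begin{proof}
Assumption~\ref{A:Lip} was used only to compare values of $\phi_h$. As a function of $(x,y)\in\X\times\X$, each $\phi_h$ is bounded and uniformly continuous. So for every $\epsilon>0$ there is $A$ with
\[
|\phi_h(x)-\phi_h(z)|\le\frac{\epsilon}{2C\bar M}+A\|x-z\|
\qquad\text{for all $h$ and all } x,y,z\in\X .
\]
Taking $H=C\bar MA$, we obtain Eq.~\ref{Eq:Key} with an extra term $\epsilon\alpha_k$ on the right and with $K$ depending on $\epsilon$. Put
\[
U_k=\min_{y\in\X^*}\eta^2_{0,k}(y),\qquad q_k=2M\big(f(\bar x_k)-f^*\big)+c\,d_k^2\ \ge 0 .
\]
Once $k$ is so large that $\alpha_k\le1$ and $K\alpha_k\le\epsilon$, we have
\begin{equation}
U_{k+1}\le U_k-\alpha_k(q_k-2\epsilon). \label{Eq:Level}
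\end{equation}

By Eq.~\ref{Eq:Spread}, $U_k\le S\big(\dist(\bar x_k,\X^*)+d_k+2G\alpha_k\big)^2$. Since $\X$ is compact and $f$ is continuous, $U_k\to0$ along any subsequence on which $q_k\to0$. Given $\gamma>0$, we can therefore choose $\epsilon>0$ such that, for all large $k$, $U_k\ge\gamma$ implies $q_k\ge3\epsilon$. For all large $k$, Eq.~\ref{Eq:Level} then gives
\[
U_{k+1}\le U_k-\epsilon\alpha_k\quad\text{if } U_k\ge\gamma,
\qquad\qquad U_{k+1}\le2\gamma\quad\text{if } U_k<\gamma .
\]
Since $\sum_k\alpha_k=\infty$, the second case must occur, and from then on $U_k\le2\gamma$. As $\gamma$ was arbitrary, $U_k\to0$. The claims follow from $\dist(x^J_{0,k},\X^*)^2\le U_k$ and the uniform continuity of $f$ on $\X$.
\end{proof}

\section{Discussion}\label{Sec:Discussion}
The proof of Theorem~\ref{Th:Main} differs from the one in \cite{GV} in three places.
\begin{itemize}
\item Lemma~3 of \cite{GV} tracks projection errors and gradient errors as vectors, and splits an inner product into four terms. Here the inner product is kept as one scalar function $\phi_h$ and estimated once.
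\item Lemma~4 and Claim~1 of \cite{GV}, the convolution lemma from \cite{RNV}, and the summability estimate built on them are replaced by the variance identity in Lemma~\ref{Lem:Consensus}. The scrambling condition and the monotonicity of $\alpha_k$ were used only in those steps. Consensus is now a consequence of Eq.~\ref{Eq:Key}.
\item Eq.~\ref{Eq:Key} has no multiplicative error, so a monotone sequence takes the place of the Robbins--Siegmund lemma.
\end{itemize}
The proof also shows why negative weights are harmless. When all states coincide, SLC makes the weighted gradients add up to $M\nabla f$. When they do not, BUC bounds the error linearly in their diameter, and the consensus step of the same cycle offsets it up to $O(\alpha_k^2)$. We have not optimized the constants, and we do not address the privacy properties of the algorithm.

\begin{thebibliography}{99}

\bibitem{GV} S.~Gade and N.~H. Vaidya, ``Distributed optimization for client-server architecture with negative gradient weights,'' arXiv:1608.03866, 2016.

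\bibitem{NOP} A.~Nedi\'c, A.~Ozdaglar, and P.~A. Parrilo, ``Constrained consensus and optimization in multi-agent networks,'' \emph{IEEE Transactions on Automatic Control}, vol.~55, pp.~922--938, 2010.

\bibitem{RNV} S.~S. Ram, A.~Nedi\'c, and V.~V. Veeravalli, ``Distributed stochastic subgradient projection algorithms for convex optimization,'' \emph{Journal of Optimization Theory and Applications}, vol.~147, pp.~516--545, 2010.

\bibitem{RS} H.~Robbins and D.~Siegmund, ``A convergence theorem for non negative almost supermartingales and some applications,'' in \emph{Optimizing Methods in Statistics}, pp.~233--257, Academic Press, 1971.

\bibitem{GVsum} S.~Gade and N.~H. Vaidya, ``Distributed optimization of convex sum of non-convex functions,'' arXiv:1608.05401, 2016.

\bibitem{GVII} S.~Gade and N.~H. Vaidya, ``Private learning on networks: Part II,'' arXiv:1703.09185, 2017.

\bibitem{NOOT} A.~Nedi\'c, A.~Olshevsky, A.~Ozdaglar, and J.~N. Tsitsiklis, ``On distributed averaging algorithms and quantization effects,'' \emph{IEEE Transactions on Automatic Control}, vol.~54, pp.~2506--2517, 2009.

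\bibitem{NL} A.~Nedi\'c and J.~Liu, ``Lyapunov approach to consensus problems,'' arXiv:1407.7585, 2014.

\bibitem{Nedic} A.~Nedi\'c, ``Random algorithms for convex minimization problems,'' \emph{Mathematical Programming}, vol.~129, pp.~225--253, 2011.

\bibitem{WB} M.~Wang and D.~P. Bertsekas, ``Stochastic first-order methods with random constraint projection,'' \emph{SIAM Journal on Optimization}, vol.~26, pp.~681--717, 2016.

\bibitem{LN} S.~Lee and A.~Nedi\'c, ``Distributed random projection algorithm for convex optimization,'' arXiv:1211.5611, 2012.

\bibitem{YLY} K.~Yuan, Q.~Ling, and W.~Yin, ``On the convergence of decentralized gradient descent,'' \emph{SIAM Journal on Optimization}, vol.~26, pp.~1835--1854, 2016.

\bibitem{Combettes} P.~L. Combettes, ``Quasi-Fej\'erian analysis of some optimization algorithms,'' in \emph{Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications}, pp.~115--152, Elsevier, 2001.

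\bibitem{NB} A.~Nedi\'c and D.~P. Bertsekas, ``Incremental subgradient methods for nondifferentiable optimization,'' \emph{SIAM Journal on Optimization}, vol.~12, pp.~109--138, 2001.

\bibitem{WR} P.~Wang and W.~Ren, ``Distributed subgradient-based multi-agent optimization with more general step sizes,'' arXiv:1602.00048, 2016.

\end{thebibliography}
\end{document}
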